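# Logarithmic Communication Is Necessary and Sufficient for Decentralized Online Continuous DR-Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized online monotone continuous DR-submodular maximization, each node of a network observes its own stream of reward functions but is judged on the average of all streams. Existing algorithms with $(1-1/e)$-regret $O(\sqrt T)$ communicate $\Omega(T)$ times. We show that $\Theta(\log T)$ communications over the whole horizon are necessary and sufficient. First, we present the Decentralized Online Boosting Center-of-Gravity algorithm (**DOBCG**). It queries one stochastic gradient per local function and attains a $(1-1/e)$-regret of $O(\sqrt T)$. In dimension $n$, on any connected network, each node communicates in $O(n\log^2 n\,\log T)$ rounds in expectation. Next, we prove that every algorithm with such regret needs $\Omega(n\log T)$ rounds. More generally, the communication complexity of reaching average regret $\epsilon$ is $\min\{\epsilon^{-2},\,n\log(1/\epsilon)\}$, up to factors polylogarithmic in $n$ alone. The main tool is a new boosting inequality that keeps the exact ratio $1-1/e$ and has a margin of order $1/\log n$.

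## 1 Introduction

Data are often produced at many machines at once, and moving them can cost far more than processing them. Decentralized algorithms leave the data in place and optimize a common objective through messages between neighbors. The number of such messages is a basic measure of their efficiency.

Continuous DR-submodular functions model diminishing returns in tasks such as recommendation and budget allocation. They need not be concave, but monotone ones can be maximized within the tight factor $1-1/e$ (Bian et al., 2017). This paper concerns the setting in which the objectives are spread over a network, change adversarially over $T$ rounds, and are accessible only through stochastic gradients.

The first algorithm for this setting communicates $T^{3/2}$ times per round (Zhu et al., 2021). Zhang et al. (2022b) asked for communication-efficient algorithms with the same ratio. Their **DOBGA** attains $(1-1/e)$-regret $O(\sqrt T)$ with one gradient and one communication per round. Later work saves communication at the expense of regret: $C$ communications in total give regret $O(T/\sqrt C)$ (Liao et al., 2023; Lu et al., 2025). This leaves the following question open:

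> **How much communication does decentralized online monotone continuous DR-submodular maximization require at the tight ratio $1-1/e$?**

We answer it up to factors polylogarithmic in the dimension $n$. As a function of $T$, the answer is exponentially smaller than the known bounds. Our contributions are as follows.

- We strengthen the boosting inequality of Zhang et al. (2022a). The new inequality has the same ratio, and its mean slack is an $\Omega(1/\log n)$ fraction of its fluctuation over the comparators (Lemma 1).
- We use this margin in **DOBCG**, a one-shot algorithm with $(1-1/e)$-regret $O(\sqrt T)$ and $O(n\log^2n\,\log T)$ communications per node (Theorem 1). Neither the communication bound nor the leading regret term depends on the network. The regret bound carries a factor $\sqrt n\log^{3/2}n$.
- We prove an $\Omega(n\log T)$ lower bound for arbitrary randomized algorithms (Theorem 2), and determine the communication needed for every small average regret $\epsilon$ (Corollary 1). We also show that $\Omega(\sqrt T)$ communications are needed if the schedule is fixed in advance, or if the ratio is $1$ (Proposition 1).

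## 2 Related Works

**Table 1.** Decentralized online monotone DR-submodular maximization. Only the dependence on $T$ is shown. '**# Com**' counts a node's communications over the whole horizon, and '**# Grad**' counts stochastic gradients per local function. The earlier regret bounds have no explicit dependence on $n$.

| Method | Ratio | Regret | # Com | # Grad |
|---|---|---|---|---|
| **DMFW** (Zhu et al., 2021) | $1-1/e$ | $O(\sqrt T)$ | $T^{5/2}$ | $T^{3/2}$ |
| **Mono-DMFW** (Zhang et al., 2022b) | $1-1/e$ | $O(T^{4/5})$ | $T$ | $1$ |
| **DOBGA** (Zhang et al., 2022b) | $1-1/e$ | $O(\sqrt T)$ | $T$ | $1$ |
| **DPOBGA** (Liao et al., 2023) | $1-1/e$ | $O(T^{3/4})$ | $\sqrt T$ | $1$ |
| **DROCULO** (Lu et al., 2025) | $1-1/e$ | $O(T/\sqrt C)$ | $C\le T$ | $1$ |
| **Dec-BFTRL** (Lu et al., 2026) | $1-1/e$ | $\widetilde O(\sqrt T)$ | $T$ | $1$ |
| **DOBCG** (this paper) | $1-1/e$ | $O(\sqrt T)$ | $O(\log T)$ | $1$ |
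| Lower bound (this paper) | $\ge 1/2$ | $T^{1-\Omega(1)}$ | $\Omega(\log T)$ | any |

For a single monotone DR-submodular function, a Frank-Wolfe variant attains the ratio $1-1/e$ (Bian et al., 2017), while gradient ascent attains $1/2$ (Hassani et al., 2017). Chen et al. (2018) gave online versions of both methods, and Zhang et al. (2019) made the first of them one-shot. Zhang et al. (2022a) raised the ratio of gradient ascent to $1-1/e$ through an auxiliary function, in the spirit of the non-oblivious local search of Filmus and Ward (2014).

Table 1 lists the decentralized algorithms. In addition, Wan et al. (2026) improved the dependence of the regret on the network, using one communication per round. All of these algorithms follow a fixed schedule, and all are analyzed through the exact regret of auxiliary linear problems.

Data-dependent communication has been studied for exact regret by Kanade et al. (2012) and Kamp et al. (2019). Threshold triggers and randomized reporting come from distributed monitoring (Cormode et al., 2011), and we use both ideas. Our volume argument follows the center-of-gravity method (Levin, 1965; Newman, 1965). Its potential is closely related to the characteristic function of a cone (Güler, 1996) and to the entropic barrier (Bubeck and Eldan, 2015).

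## 3 Preliminaries

### 3.1 Notations

Vectors are boldface and $\|\cdot\|$ is the Euclidean norm. Inequalities between vectors, the minimum $\mathbf x\wedge\mathbf y$, the positive part $\mathbf x_+$ and the reciprocal $\mathbf x^{-1}$ are taken coordinatewise. We write $[N]=\{1,\dots,N\}$. Throughout, $\alpha=1-1/e$.

### 3.2 Continuous DR-Submodularity

Let $\mathcal X=\prod_{l=1}^n[0,a_l]$ with $n\ge2$. A differentiable $f:\mathcal X\to\mathbb R_+$ is *monotone* if $\nabla f\ge\mathbf 0$. It is *DR-submodular* if $\nabla f(\mathbf x)\ge\nabla f(\mathbf y)$ whenever $\mathbf x\le\mathbf y$.

We extend such an $f$ to $\mathbb R^n_+$ by $\bar f(\mathbf x)=f(\mathbf x\wedge\mathbf a)$. Let $\bar\nabla f(\mathbf x)$ be $\nabla f(\mathbf x\wedge\mathbf a)$ with the coordinates satisfying $x_l\ge a_l$ set to zero. This vector is nonnegative and nonincreasing in $\mathbf x$. For $\mathbf x,\mathbf y\ge\mathbf 0$, the Lipschitz function $z\mapsto\bar f(\mathbf x+z\mathbf y)$ has derivative $\langle\bar\nabla f(\mathbf x+z\mathbf y),\mathbf y\rangle$ at all but finitely many $z\ge0$. It is therefore concave, and
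$$\bar f(\mathbf x+\mathbf y)\le\bar f(\mathbf x)+\langle\bar\nabla f(\mathbf x),\mathbf y\rangle.\tag{1}$$

### 3.3 Problem Formulation

The network is a known connected graph on $N\ge2$ nodes with diameter $D$. In round $t$, node $i$ plays $\mathbf x_i(t)\in\mathcal K$ and then gains access to its local function $f_{t,i}$. It may then send one message to its neighbors, which arrives before round $t+1$. The nodes share a source of random bits. As in Zhang et al. (2022b), the $\gamma$-regret of node $j$ is
$$\mathcal R_\gamma(T,j)=\gamma\max_{\mathbf x\in\mathcal K}\frac1N\sum_{t=1}^T\sum_{i=1}^Nf_{t,i}(\mathbf x)-\frac1N\sum_{t=1}^T\sum_{i=1}^Nf_{t,i}(\mathbf x_j(t)).$$
We write $\mathrm{Com}(T,j)$ for the number of rounds in which node $j$ sends or receives a message.

**Assumption 1.** The set $\mathcal K\subseteq\mathcal X$ is compact and convex, and $\|\mathbf x\|\le R$ on $\mathcal K$.

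**Assumption 2.** The functions $f_{t,i}$ are fixed in advance. Each is differentiable, monotone and DR-submodular, with $\|\nabla f_{t,i}\|\le G$ on $\mathcal X$.

**Assumption 3.** A query at $\mathbf x\in\mathcal X$ returns $\widetilde\nabla f_{t,i}(\mathbf x)$. Given the past and the query, this vector has mean $\nabla f_{t,i}(\mathbf x)$ and mean squared error at most $\sigma^2$.

Smoothness is not needed. We put $G_1=\sqrt{G^2+\sigma^2}$. We assume that no coordinate vanishes on all of $\mathcal K$, since such a coordinate can be deleted. We also assume $f_{t,i}(\mathbf 0)=0$, since subtracting this value preserves gradients and can only increase the regret. Then $0\le f_{t,i}\le RG$ on $\mathcal K$.

## 4 Decentralized Online Boosting Center-of-Gravity Algorithm

We first recall why **DOBGA** works. Zhang et al. (2022a) showed that the boosted gradient $\mathbf g=\int_0^1e^{z-1}\nabla f(z\mathbf x)\,dz$ satisfies
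$$f(\mathbf x)-\alpha f(\mathbf y)\ge\langle\mathbf g,\mathbf x-\mathbf y\rangle.\tag{2}$$
The right side is the credit that playing $\mathbf x$ provably earns against the comparator $\mathbf y$. If $\mathbf y$ is random with mean $\mathbf x$, this credit has mean zero. We will replace it by a credit whose mean is comparable to its fluctuation. The accumulated credit then grows geometrically with the number of updates, and the nodes can afford longer and longer silences.

### 4.1 Boosting with a Margin

The improvement comes from following the ray through $\mathbf x$ beyond $\mathbf x$, up to $S\mathbf x$. Set
$$S=1+4\ln(8n),\qquad\delta=e^{(1-S)/2}=\frac1{64n^2},\qquad M=n+S,\qquad\theta=\frac1{2S+2}.$$
Since $n\ge2$, we have $M\le8n$ and $\theta\le1/26$.

Fix $\mathbf x\in\mathcal K$ with positive coordinates. For $\mathbf v\in\mathbb R^n$, define $\Psi_z(\mathbf v)\in\mathbb R^n\times\mathbb R^n\times\mathbb R\times\mathbb R$ by
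$$\Psi_z(\mathbf v)=\begin{cases}\big(e^{z-1}\mathbf v,\ \mathbf 0,\ (1-e^{z-1})\langle\mathbf v,\mathbf x\rangle,\ 0\big),&0\le z\le1,\\[4pt]\Big(\mathbf 0,\ \dfrac{\alpha e^{(z-S)/2}}{4(1-\delta)}\mathbf v,\ 0,\ \alpha\langle\mathbf v,\mathbf x\rangle\Big),&1<z\le S.\end{cases}$$
The *sketch* of $f$ at $\mathbf x$ is
$$\mathbf s(f)=\int_0^S\Psi_z\big(\bar\nabla f(z\mathbf x)\big)\,dz.$$
It is nonnegative and linear in $f$, and its first component is the boosted gradient. We measure sketches in the weighted Euclidean norm
$$\|(\mathbf g,\mathbf u,p,w)\|_*^2=R^2\|\mathbf g\|^2+\theta^2\big(R^2\|\mathbf u\|^2+p^2+w^2\big).$$

One query suffices to estimate a sketch. Draw $z$ with density $\pi(z)$, equal to $1/2$ on $[0,1]$ and to $1/(2S-2)$ on $(1,S]$. Query the oracle at $(z\mathbf x)\wedge\mathbf a$, set the coordinates with $zx_l\ge a_l$ to zero, and call the result $\mathbf v$. The *one-shot estimate* $\hat{\mathbf s}=\Psi_z(\mathbf v)/\pi(z)$ has $\|\hat{\mathbf s}\|_*\le2R\|\mathbf v\|$. Hence
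$$\mathbb E\,\hat{\mathbf s}=\mathbf s(f),\qquad\mathbb E\|\hat{\mathbf s}\|_*^2\le4R^2G_1^2.\tag{3}$$

For any $\mathbf s\in\mathbb R^{2n+2}$, write $\mathbf s_+=(\mathbf g,\mathbf u,p,w)$ and put
$$\chi(\mathbf y)=\langle\mathbf g,\mathbf y-\mathbf x\rangle+\langle\mathbf u,2\mathbf x-\mathbf y\rangle+\frac{\langle\mathbf g,\mathbf x\rangle+p}{e}-w,\qquad\mathbf m=\mathbf u+\frac w{M^2}\mathbf x^{-1}.$$
The *certificate* of $\mathbf s$ is the convex function
$$\Delta_{\mathbf s}(\mathbf y)=\langle\mathbf g,\mathbf x-\mathbf y\rangle+\theta\big(|\chi(\mathbf y)|+\langle\mathbf m,2\mathbf x-\mathbf y\rangle\big).\tag{4}$$

**Lemma 1 (Proof in Appendix A.1).** *Let $\mathbf s\in\mathbb R^{2n+2}$ and $\Delta=\Delta_{\mathbf s}$.*

*(i) For every differentiable monotone DR-submodular $f$ with $f(\mathbf 0)=0$, and every $\mathbf y\in\mathcal K$,*
$$f(\mathbf x)-\alpha f(\mathbf y)\ge\Delta(\mathbf y)-8\|\mathbf s-\mathbf s(f)\|_*.$$

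*(ii) There are affine functions $\ell,\ell'$ with $\Delta-\frac12\Delta(\mathbf x)=\ell+|\ell'|$ such that every probability measure $\nu$ on $\mathcal K$ with mean $\mathbf x$ satisfies*
$$0\le\Delta(\mathbf x)\le\mathbb E_\nu\Delta,\qquad\mathbb E_\nu\Delta\ge\frac\theta3\,\mathbb E_\nu\big(|\ell|+|\ell'|\big).$$

*(iii) With $\Lambda=200n/\theta$, we have $\max_{\mathcal K}\Delta\le\min\{8\|\mathbf s\|_*,\ \Lambda\Delta(\mathbf x)\}$.*

**Remark 1.** Part (ii) is the margin. It exists because (2) is nearly tight only when $f(\mathbf y)$ is close to $\bar f(S\mathbf x)$. A smaller value leaves slack in the monotonicity step behind (2). A larger value is limited by the gradients near $S\mathbf x$. These two effects produce the two sides of $|\chi|$.

### 4.2 The Credit Function and Its Center

All nodes maintain the same continuous convex *credit function* $Q:\mathcal K\to(0,\infty)$. Let $\mu$ be the uniform probability measure on $\mathcal K$ within its affine hull. Our potential is
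$$Z(Q)=\int_{\mathcal K}Q^{-(n+1)}\,d\mu.$$
Let $\mathbb E_Q$ denote expectation over $(\tau,\mathbf y)\in(0,\infty)\times\mathcal K$ with law proportional to $\tau^ne^{-\tau Q(\mathbf y)}\,d\tau\,d\mu(\mathbf y)$.

The algorithm may use this law or an approximation to it. A *proxy* for $Q$ is a law on $(0,\infty)\times\mathcal K$ whose expectation $\widehat{\mathbb E}$ satisfies $\widehat{\mathbb E}\tau<\infty$ and, for every affine function $\ell$ of $\mathbf y$,
$$\big|\widehat{\mathbb E}[\tau\ell]-\mathbb E_Q[\tau\ell]\big|+\big|\widehat{\mathbb E}[\tau|\ell|]-\mathbb E_Q[\tau|\ell|]\big|\le\frac\theta{12}\,\widehat{\mathbb E}[\tau|\ell|].\tag{5}$$
The exact law is always a proxy. Given a proxy, define its *center* and the *size* of a sketch by
$$\mathbf x=\frac{\widehat{\mathbb E}[\tau\mathbf y]}{\widehat{\mathbb E}[\tau]}\in\mathcal K,\qquad\mathrm{size}(\mathbf s)=\widehat{\mathbb E}[\tau\Delta_{\mathbf s}(\mathbf y)],$$
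where the certificate is formed at $\mathbf x$. Taking $\ell(\mathbf y)=y_l$ in (5) shows that $\mathbf x$ has positive coordinates. The size is continuous in $\mathbf s$, vanishes at $\mathbf 0$, and is nonnegative by Lemma 1(ii).

Let $\rho=(\theta/(64C_0))^2$, where $C_0$ is the absolute constant in Borell's inequality, stated in Appendix A.2.

**Lemma 2 (Proof in Appendix A.2).** *Suppose $\eta=\mathrm{size}(\mathbf s)+\mathrm{size}(\mathbf s')\le2\rho$, and let*
$$Q'=Q+\Delta_{\mathbf s}+\Delta_{\mathbf s'}-\tfrac12\big(\Delta_{\mathbf s}(\mathbf x)+\Delta_{\mathbf s'}(\mathbf x)\big).\tag{6}$$
*Then $Q'$ is continuous, convex and positive on $\mathcal K$, and $Z(Q')\le e^{-\eta/8}Z(Q)$.*

**Remark 2.** If $\mathcal K$ is full-dimensional, $Z(Q)$ is proportional to the volume of the convex set $\{(\tau,\tau\mathbf y):\tau\ge0,\ \mathbf y\in\mathcal K,\ \tau Q(\mathbf y)\le1\}$. For the exact law, $(1,\mathbf x)$ points toward the center of gravity of this set. The constant withheld in (6) is a reserve that will pay for estimation errors.

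### 4.3 Decentralized Online Boosting Center-of-Gravity

We divide time into *frames* of $D$ rounds. A node *floods* a message by sending it in the first round of a frame. Every other node forwards it once, in the round after first receiving it, unless the frame has ended. By the end of the frame all nodes have the message, and each has communicated in at most three rounds.

Each node accumulates estimates until their size reaches $\rho$. Reporting every such batch could multiply the communication by $N$, so only a randomly chosen node may report. We will see that this sampling is unbiased and keeps every update within the limit of Lemma 2.

---

**Algorithm 1:** Decentralized Online Boosting Center-of-Gravity (**DOBCG**)

**Input:** horizon $T$, diameter $D$, initial credit $B>0$.

**Initialize:** set $Q\equiv B$, choose a proxy with center $\mathbf x$, and set $\mathbf s_i=\mathbf 0$ for all $i$.

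**For each frame**, until round $T$:

1. In each round $t$ of the frame, node $i$ plays $\mathbf x$ and computes a one-shot estimate $\hat{\mathbf s}_{t,i}$ of $\mathbf s(f_{t,i})$. Let $\mathbf r_i$ be the sum of these estimates.
2. **If** nothing was flooded in this frame:
   - Each node with $\mathrm{size}(\mathbf s_i+\mathbf r_i)<\rho$ sets $\mathbf s_i\leftarrow\mathbf s_i+\mathbf r_i$.
   - Each other node *closes a batch*. It finds the least $\omega\in(0,1]$ for which $\mathbf c_i=\mathbf s_i+\omega\mathbf r_i$ has size $\rho$, and sets $\mathbf s_i\leftarrow\mathbf 0$.
   - The nodes draw a fresh shared index $I$, uniform in $[N]$. If node $I$ has just closed a batch, it floods $\mathbf c_I$ in the next frame.
3. **If** $\mathbf c_I$ was flooded in this frame, all $\mathbf r_i$ are discarded. The nodes draw a fresh shared uniform index $I'$, and node $I'$ floods $\mathbf s_{I'}$ in the next frame.
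4. **If** $\mathbf s_{I'}$ was flooded in this frame, all $\mathbf r_i$ are discarded. Every node updates $Q$ by (6) with $\mathbf c_I$ and $\mathbf s_{I'}$, computes the same new proxy and center $\mathbf x$, and sets $\mathbf s_i\leftarrow\mathbf 0$.

---

Each local function is queried once, and each message consists of $2n+2$ numbers.

**Theorem 1 (Proof in Appendix A.3).** *Under Assumptions 1–3, let $B\ge RG_1(\sqrt T+D)$. Then Algorithm 1 guarantees, for each node $j\in[N]$,*
$$\mathbb E[\mathcal R_\alpha(T,j)]\le B+32RG_1\sqrt{(2C_2+1)T}+DRG(3C_2+1),$$
$$\mathbb E[\mathrm{Com}(T,j)]\le6C_1\ln\Big(1+\frac{16RG_1T}B\Big),$$
*where $\alpha=1-1/e$, $C_1=8(n+1)/\rho=O(n\log^2n)$ and $C_2=C_1\ln(1+64\Lambda C_1)=O(n\log^3n)$.*

**Remark 3.** With $B=RG_1(\sqrt T+D)$, the regret is
$$O\big(RG_1\sqrt{nT}\,\log^{3/2}n+RG_1Dn\log^3n\big),$$
and each node communicates in $O(n\log^2n\,\log T)$ rounds in expectation. The same bound holds for the number of times the action changes. The network enters only through an additive regret term that does not grow with $T$.

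**Remark 4.** All actions lie in $\mathcal K$. The queries lie in $\mathcal X$, as the oracle model permits, but may leave $\mathcal K$. No projection is used. Instead, each update requires integration against a log-concave law. Condition (5) leaves room to do this by sampling, as in Bertsimas and Vempala (2004). We do not analyze the running time.

## 5 Lower Bounds on Communication

This section applies to all algorithms. Nodes may use shared randomness, exact knowledge of their local functions once revealed, and messages of any length. They may also draw conclusions from silence. The hard instances use a scaled cardinality constraint of radius $R$,
$$\mathcal K_k=\frac R{\sqrt k}\big\{\mathbf x\in[0,1]^n:\mathbf 1^{\top}\mathbf x\le k\big\}.$$
An instance is *simple* if every local function is either zero or $\mathbf x\mapsto Gx_l$ for some $l\in[n]$.

**Theorem 2 (Proof in Appendix B).** *Fix any network, a node $j$, an integer $1\le k\le n/8$, and $B\ge\sqrt k\,RG$. Suppose an algorithm has $\mathbb E[\mathcal R_{1/2}(T,j)]\le B$ on all simple instances over $\mathcal K_k$. Then on some simple instance,*
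$$\mathbb E[\mathrm{Com}(T,j)]\ge\frac k8\Big\lfloor\log_9\frac{RGT}{3\sqrt k\,B}\Big\rfloor.$$

**Remark 5.** Since $\mathcal R_{1/2}\le\mathcal R_\alpha$, the theorem applies to the ratio $1-1/e$. Take $k=\lfloor n/8\rfloor$ and let $T\to\infty$. For any fixed $c>0$, regret $O(T^{1-c})$ then requires $\Omega(n\log T)$ communications. Hence the communication of **DOBCG** is optimal up to a factor $O(\log^2n)$.

Together, the two theorems give the trade-off at every small average regret.

**Corollary 1 (Proof in Appendix B).** *Fix any network, $n\ge8$, $\sigma\le G$ and $0<\epsilon\le1/27$, and let $T$ be sufficiently large. In the worst case over Assumptions 1–3, the expected communication per node that is needed to guarantee $\mathbb E[\mathcal R_\alpha(T,j)]\le\epsilon RGT$ for all $j$ is*
$$\widetilde\Theta\Big(\min\Big\{\frac1{\epsilon^2},\ n\log\frac1\epsilon\Big\}\Big).$$
*Here $\widetilde\Theta$ hides only absolute constants and powers of $\log n$. One-shot algorithms attain the upper bound.*

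**DOBCG** departs from earlier algorithms in two ways: its schedule depends on the data, and it is not a reduction to exact linear regret. Both departures are necessary.

**Proposition 1 (Proof in Appendix B).** *Consider simple instances over $\mathcal K_1$ with $n\ge8$, and let $C\ge1$ be an integer.*

*(i) If node $j$ receives messages only in $C$ rounds fixed in advance, then $\mathbb E[\mathcal R_{1/2}(T,j)]\ge\frac{3RGT}{16(C+1)}$ on some instance.*

*(ii) If $\mathbb E[\mathrm{Com}(T,j)]\le C$ on all instances and $T\ge48C^2$, then $\mathbb E[\mathcal R_1(T,j)]\ge\frac{RGT}{192C}$ on some instance.*

In either case, regret $O(\sqrt T)$ forces $C=\Omega(\sqrt T)$. Part (ii) adapts the standard lower bound for learning with few switches (Geulen et al., 2010; Altschuler and Talwar, 2018).

## 6 Conclusion

We determined the communication complexity of decentralized online monotone continuous DR-submodular maximization at the ratio $1-1/e$, up to factors polylogarithmic in the dimension. In particular, $O(\sqrt T)$ regret takes $\Theta(\log T)$ communications per node, and one stochastic gradient per local function is enough. It remains open whether the $\log^2n$ factor in the communication can be removed. It is also open whether the same communication is compatible with a dimension-free leading regret term.

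## Appendix A. Proofs in Section 4

### A.1 The Proof of Lemma 1

**Part (i).** We first treat the exact sketch $\mathbf s(f)=(\mathbf g,\mathbf u,p,w)$. Put
$$h(z)=\bar f(z\mathbf x),\qquad\mathbf v(z)=\bar\nabla f(z\mathbf x),\qquad U(z)=h(z)+\langle\mathbf v(z),\mathbf y\rangle.$$
Since $h(0)=0$ and $h'(z)=\langle\mathbf v(z),\mathbf x\rangle$ almost everywhere,
$$f(\mathbf x)=\langle\mathbf g,\mathbf x\rangle+p,\qquad w=\alpha\big(h(S)-h(1)\big).$$
Let $\Gamma$ be the slack in (2). Integration by parts gives
$$\Gamma:=f(\mathbf x)-\alpha f(\mathbf y)-\langle\mathbf g,\mathbf x-\mathbf y\rangle=\int_0^1e^{z-1}\big(U(z)-f(\mathbf y)\big)\,dz.\tag{7}$$
By (1) and monotonicity, $U(z)\ge\bar f(\mathbf y+z\mathbf x)\ge f(\mathbf y)$ for every $z\ge0$. In particular, $\Gamma\ge0$. Let $P=\alpha(f(\mathbf y)-f(\mathbf x))$. We prove three bounds on $P$, using $\int_0^1ze^{z-1}dz=1/e$ and $e\alpha\le2$.

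*First bound.* The function $z\mapsto\bar f(\mathbf y+z\mathbf x)$ is concave. It equals $f(\mathbf y)$ at $0$ and is at least $h(S)$ at $S$. Hence $U(z)-f(\mathbf y)\ge\frac zS(h(S)-f(\mathbf y))$ for $z\in[0,1]$. By (7),
$$w-P=\alpha\big(h(S)-f(\mathbf y)\big)\le2S\,\Gamma.\tag{8}$$

*Second bound.* For $z\in[1,S]$, we have $f(\mathbf y)-f(\mathbf x)\le h(z)-h(1)+\langle\mathbf v(z),\mathbf y\rangle$. Integrate this against $\frac12e^{(z-S)/2}$, which has total mass $1-\delta$ on $[1,S]$. Integrating the term $h(z)-h(1)$ by parts yields
$$(1-\delta)\big(f(\mathbf y)-f(\mathbf x)\big)\le h(S)-h(1)+\frac12\int_1^Se^{(z-S)/2}\langle\mathbf v(z),\mathbf y-2\mathbf x\rangle\,dz.$$
Multiply by $\alpha/(1-\delta)$ and use $1/(1-\delta)\le1+2\delta$. With $V=\langle\mathbf u,2\mathbf x-\mathbf y\rangle$, we obtain
$$P\le w+2\delta w-2V.\tag{9}$$

*Third bound.* This bound will absorb the error $2\delta w$. It uses the overlap of $\mathbf x$ and $\mathbf y$, a source of slack familiar from submodular welfare with few players (Feldman et al., 2011). Let $\beta=1+\langle\mathbf x^{-1},\mathbf y\rangle$, so that $\mathbf y\le\beta\mathbf x$. For $z\in[0,1]$ we have $(\mathbf y-z\mathbf x)_+\le(1-z/\beta)\mathbf y$. By monotonicity and (1),
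$$f(\mathbf y)\le h(z)+\langle\mathbf v(z),(\mathbf y-z\mathbf x)_+\rangle\le U(z)-\frac z\beta\langle\mathbf v(z),\mathbf y\rangle.$$
Moreover, $\langle\mathbf v(z),\mathbf y\rangle\ge f(\mathbf y)-h(z)\ge f(\mathbf y)-f(\mathbf x)$. Thus (7) gives
$$P\le2\beta\,\Gamma.\tag{10}$$

*Combining the bounds.* Let
$$\psi=\Gamma+P-w=\langle\mathbf g,\mathbf y-\mathbf x\rangle+f(\mathbf x)/e-w,$$
so that $\chi(\mathbf y)=\psi+V$. By (8), $-\psi\le2S\Gamma$. By (9), $\psi+2V\le\Gamma+2\delta w$. Therefore
$$|\chi(\mathbf y)|+V=\max\{-\psi,\ \psi+2V\}\le2S\Gamma+2\delta w.$$
Adding (8) and (10) gives $w/(S+\beta)\le2\Gamma$. Let $\zeta=\frac1{S+\beta}-2\delta$, so $|\zeta|\le1$. The last two inequalities sum to $|\chi(\mathbf y)|+V+\zeta w\le\Gamma/\theta$. In other words,
$$f(\mathbf x)-\alpha f(\mathbf y)\ge H(\mathbf s(f)),\tag{11}$$
where
$$H(\mathbf g,\mathbf u,p,w):=\langle\mathbf g,\mathbf x-\mathbf y\rangle+\theta\big(|\chi(\mathbf y)|+\langle\mathbf u,2\mathbf x-\mathbf y\rangle+\zeta w\big)$$
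and $\chi$ is formed from the arguments of $H$.

*Inexact sketches.* The function $H$ is Lipschitz in its four arguments with constants $3R$, $6\theta R$, $\theta$ and $2\theta$. By Cauchy–Schwarz, it is $\sqrt{50}$-Lipschitz in $\|\cdot\|_*$. Since $\mathbf s(f)\ge\mathbf 0$, we also have $\|\mathbf s_+-\mathbf s(f)\|_*\le\|\mathbf s-\mathbf s(f)\|_*$. Hence
$$H(\mathbf s(f))\ge H(\mathbf s_+)-8\|\mathbf s-\mathbf s(f)\|_*.$$
It remains to show $H(\mathbf s_+)\ge\Delta_{\mathbf s}(\mathbf y)$. The reciprocal function lies above its tangent at $M$, and $2\delta M^2\le2\le S-1$. So
$$\zeta\ge\frac{2M-S-\beta-2\delta M^2}{M^2}\ge\frac{2n-\langle\mathbf x^{-1},\mathbf y\rangle}{M^2}=\frac{\langle\mathbf x^{-1},2\mathbf x-\mathbf y\rangle}{M^2}.$$
The last component of $\mathbf s_+$ is nonnegative, so $H(\mathbf s_+)\ge\Delta_{\mathbf s}(\mathbf y)$. Together with (11), this proves (i).

**Part (ii).** From now on, $(\mathbf g,\mathbf u,p,w)=\mathbf s_+$. Let $d=\langle\mathbf m,\mathbf x\rangle$, so that $0\le\langle\mathbf u,\mathbf x\rangle\le d$. Let $A=\mathbb E_\nu|\chi|$. Since $\chi$ is affine, $|\chi(\mathbf x)|\le A$. Thus
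$$0\le\Delta(\mathbf x)=\theta\big(|\chi(\mathbf x)|+d\big)\le\theta(A+d)=\mathbb E_\nu\Delta.$$
Take $\ell'=\theta\chi$ and $\ell(\mathbf y)=\langle\mathbf g,\mathbf x-\mathbf y\rangle+\theta\langle\mathbf m,2\mathbf x-\mathbf y\rangle-\frac12\Delta(\mathbf x)$. The vectors $\mathbf u,\mathbf m,\mathbf y$ are nonnegative, so
$$\mathbb E_\nu|\langle\mathbf u,\mathbf y-\mathbf x\rangle|\le2d,\qquad\mathbb E_\nu|\langle\mathbf m,2\mathbf x-\mathbf y\rangle|\le3d.$$
The identity $\langle\mathbf g,\mathbf y-\mathbf x\rangle=\chi(\mathbf y)-\chi(\mathbf x)+\langle\mathbf u,\mathbf y-\mathbf x\rangle$ now gives $\mathbb E_\nu|\langle\mathbf g,\mathbf y-\mathbf x\rangle|\le2(A+d)$. Altogether,
$$\mathbb E_\nu\big(|\ell|+|\ell'|\big)\le\big(2+\tfrac72\theta\big)(A+d)\le\frac3\theta\,\mathbb E_\nu\Delta.$$

**Part (iii).** Part (i) with $f=0$ gives $\max_{\mathcal K}\Delta\le8\|\mathbf s\|_*$.

For the other bound, $\Delta$ is the maximum of two affine functions with gradients $-\mathbf g\pm\theta(\mathbf g-\mathbf u)-\theta\mathbf m$. Both gradients are nonpositive, so $\Delta\le\Delta(\mathbf 0)$ on $\mathcal K$. Let $E=|\chi(\mathbf x)|+d=\Delta(\mathbf x)/\theta$. Since $|\chi(\mathbf 0)|\le E+\langle\mathbf g,\mathbf x\rangle$,
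$$\Delta(\mathbf 0)\le(1+\theta)\langle\mathbf g,\mathbf x\rangle+3\theta E.$$
Next, $\chi(\mathbf x)\ge\langle\mathbf g,\mathbf x\rangle/e-w$ and $w\le M^2d/n\le64nd$. Hence $\langle\mathbf g,\mathbf x\rangle\le64enE$. As $\theta\le1/26$, we conclude that $\Delta(\mathbf 0)\le200nE=\Lambda\Delta(\mathbf x)$. ∎

### A.2 The Proof of Lemma 2

We use the following classical result.

**Lemma 3 (Borell, 1974; see Brazitikos et al., 2014, Theorem 2.4.6).** *There is an absolute constant $C_0\ge1$ such that, for every finite-dimensional log-concave random vector $W$, every seminorm $\varphi$ and every $q\ge1$,*
$$\big(\mathbb E\,\varphi(W)^q\big)^{1/q}\le C_0\,q\,\mathbb E\,\varphi(W).$$

We first check that $W=(\tau,\tau\mathbf y)$ is log-concave under $\mathbb E_Q$. Let $n'\le n$ be the dimension of $\mathcal K$. Then $W$ ranges over a convex cone of dimension $n'+1$, on which Lebesgue measure is proportional to $\tau^{n'}d\tau\,d\mu(\mathbf y)$. The density of $W$ at $(\tau,\mathbf v)$ is therefore proportional to $\tau^{n-n'}\exp(-\tau Q(\mathbf v/\tau))$. This is log-concave because the perspective of a convex function is convex.

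By Lemma 1(ii), we can write $Q'-Q=\ell_1+|\ell_1'|+\ell_2+|\ell_2'|$. In particular, $Q'$ is continuous and convex. Put
$$\Xi=\tau\big(|\ell_1|+|\ell_1'|+|\ell_2|+|\ell_2'|\big).$$
For affine $\ell$, the quantity $\tau\ell(\mathbf y)$ is linear in $W$. So $\Xi$ is a seminorm of $W$, and $|\tau(Q'-Q)|\le\Xi$.

Let $\nu$ be the law of $\mathbf y$ under the proxy, reweighted by $\tau$. Its mean is $\mathbf x$, so Lemma 1(ii) gives
$$\widehat{\mathbb E}[\tau(Q'-Q)]\ge\eta/2,\qquad\widehat{\mathbb E}\,\Xi\le3\eta/\theta.$$
Apply (5) to each of the four affine functions. Passing from $\widehat{\mathbb E}$ to $\mathbb E_Q$ changes each of the two expectations by at most $\frac\theta{12}\cdot\frac{3\eta}\theta=\frac\eta4$. Hence
$$\mathbb E_Q[\tau(Q'-Q)]\ge\eta/4,\qquad\mathbb E_Q\Xi\le4\eta/\theta.$$
We expand the exponential and use Lemma 3 together with $q!\ge(q/e)^q$:
$$\mathbb E_Q\,e^{-\tau(Q'-Q)}\le1-\frac\eta4+\sum_{q\ge2}\Big(\frac{4eC_0\eta}\theta\Big)^q\le1-\frac\eta4+\frac{32e^2C_0^2\eta^2}{\theta^2}\le1-\frac\eta8.$$
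The last two steps use $\eta\le2\rho=\theta^2/(2048C_0^2)$. Integrating out $\tau$ shows that the left side equals $Z(Q')/Z(Q)$, where $Q'^{-(n+1)}$ is read as $+\infty$ wherever $Q'\le0$. Thus $Z(Q')\le e^{-\eta/8}Z(Q)<\infty$.

Finally, suppose that $Q'(\mathbf y_0)\le0$ for some $\mathbf y_0\in\mathcal K$. Choose $\bar Q>0$ with $Q'\le\bar Q$ on $\mathcal K$. For $\lambda\in(0,1)$, convexity gives $Q'\le\lambda\bar Q$ on $(1-\lambda)\mathbf y_0+\lambda\mathcal K$, a set of $\mu$-measure at least $\lambda^n$. Then $Z(Q')\ge\lambda^{-1}\bar Q^{-(n+1)}$ for every such $\lambda$, which contradicts finiteness. So $Q'$ is positive. ∎

### A.3 The Proof of Theorem 1

**Batches.** Call a complete frame *regular* if nothing is flooded in it. Whether a frame is regular is determined before it begins. A *synchronization* starts when the drawn node $I$ has just closed a batch. Let $J$ be the number of synchronizations started. Each uses two floods, so $\mathrm{Com}(T,j)\le6J$.

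For the analysis, we complete any synchronization still in progress at time $T$, without playing more rounds. We then make one fictitious update (6), using $\mathbf 0$ and $\mathbf s_{I'}$ for a fresh uniform $I'$.

A *batch* of node $i$ consists of its regular frames between consecutive resets of $\mathbf s_i$. A batch is *closed* if it ends in Step 2, and *open* if it ends at one of the $J+1$ updates. Open batches may be empty, and there are $N(J+1)$ of them. Let $N_c$ be the number of closed batches over all nodes.

The rounds of a batch $b$ have weight $\omega_t=1$, except that those in the last frame of a closed batch have the weight $\omega$ from Step 2. The action $\mathbf x_b$ is constant during $b$. Define
$$f_b=\sum_{t\in b}\omega_tf_{t,i},\qquad\hat{\mathbf s}_b=\sum_{t\in b}\omega_t\hat{\mathbf s}_{t,i},\qquad\boldsymbol\xi_b=\hat{\mathbf s}_b-\mathbf s(f_b),\qquad\Delta_b=\Delta_{\hat{\mathbf s}_b},$$
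with the sketch and certificate formed at $\mathbf x_b$. Each $f_b$ is monotone and DR-submodular, with $f_b(\mathbf 0)=0$.

A batch is *selected* if it is used in an update. Its selection is decided by one fresh uniform index, drawn after the batch has ended. So for quantities $\phi_b$ determined when $b$ ends, with $\mathbb E\sum_b|\phi_b|<\infty$,
$$\mathbb E\sum_{b\text{ selected}}\phi_b=\frac1N\,\mathbb E\sum_b\phi_b.\tag{12}$$
Taking $\phi_b$ to be the indicator that $b$ is closed gives $\mathbb EN_c=N\,\mathbb EJ$.

**The number of synchronizations.** Closed batches have size $\rho$ and open batches have size below $\rho$, so Lemma 2 applies to every update. Let
$$Y=\frac12\sum_{b\text{ selected}}\Delta_b(\mathbf x_b)\ge0$$
be the total reserve. The final credit function satisfies
$$Q_{\rm fin}=B-Y+\sum_{b\text{ selected}}\Delta_b>0\quad\text{on }\mathcal K,\tag{13}$$
and
$$\big(\max_{\mathcal K}Q_{\rm fin}\big)^{-(n+1)}\le Z(Q_{\rm fin})\le e^{-\rho J/8}B^{-(n+1)}.$$
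Thus $J\le C_1\ln(\max_{\mathcal K}Q_{\rm fin}/B)$. By Lemma 1(iii),
$$\max_{\mathcal K}Q_{\rm fin}\le B+\min\Big\{8\sum_{b\text{ selected}}\|\hat{\mathbf s}_b\|_*,\ 2\Lambda Y\Big\}.$$
By (12), the triangle inequality and (3), we have $\mathbb E\sum_{b\text{ selected}}\|\hat{\mathbf s}_b\|_*\le2RG_1T$. Lemma 1(iii) then also shows $\mathbb EY<\infty$. Jensen's inequality gives
$$\mathbb EJ\le C_1\ln\Big(1+\frac{16RG_1T}B\Big),\qquad\mathbb EJ\le C_1\ln\Big(1+\frac{2\Lambda\,\mathbb EY}B\Big).\tag{14}$$
The first of these proves the communication bound.

**The estimation error.** Fix a node $i$. For a regular frame $F$, let $\boldsymbol\varepsilon_F=\sum_{t\in F}(\hat{\mathbf s}_{t,i}-\mathbf s(f_{t,i}))$. By (3), given the history before $F$, this vector has mean zero and second moment at most $4DR^2G_1^2$.

Expand $\|\sum_{F\in b}\boldsymbol\varepsilon_F\|_*^2$ one frame at a time. The cross term at $F$ pairs $\boldsymbol\varepsilon_F$ with the sum over the earlier frames of its batch. That sum is determined before $F$, so the cross term has mean zero. Summing over the batches of node $i$ gives
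$$\mathbb E\sum_{b\text{ of node }i}\Big\|\sum_{F\in b}\boldsymbol\varepsilon_F\Big\|_*^2=\mathbb E\sum_F\|\boldsymbol\varepsilon_F\|_*^2\le4TR^2G_1^2.$$
For an open batch, $\boldsymbol\xi_b=\sum_{F\in b}\boldsymbol\varepsilon_F$. For a closed batch, $\boldsymbol\xi_b$ is this sum minus $(1-\omega)\boldsymbol\varepsilon_{F'}$, where $F'$ is its last frame. Using $\|\mathbf v-\mathbf v'\|_*^2\le2\|\mathbf v\|_*^2+2\|\mathbf v'\|_*^2$ and summing over the nodes, we get
$$\mathbb E\sum_b\|\boldsymbol\xi_b\|_*^2\le16NTR^2G_1^2.$$
The expected number of batches is $N(2\mathbb EJ+1)$. So (12) and Cauchy–Schwarz yield
$$\mathbb E\sum_{b\text{ selected}}\|\boldsymbol\xi_b\|_*\le4RG_1\sqrt{(2\mathbb EJ+1)T}.\tag{15}$$

**The regret.** Let $\mathbf x^*$ maximize $\sum_{t,i}f_{t,i}$ over $\mathcal K$. By Assumption 2, it is not random. Put $r_b=\alpha f_b(\mathbf x^*)-f_b(\mathbf x_b)$.

The batches cover every pair $(t,i)$ with weight one, with three exceptions: at most $2J$ frames with floods, one incomplete frame, and part of the last frame of each closed batch. An uncovered pair contributes at most $RG/N$ to the regret. Since all nodes play the same action,
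$$\mathcal R_\alpha(T,j)\le\frac1N\sum_br_b+DRG\Big(2J+1+\frac{N_c}N\Big).$$
By Lemma 1(i) and by (13) evaluated at $\mathbf x^*$,
$$\sum_{b\text{ selected}}r_b\le\sum_{b\text{ selected}}\big(8\|\boldsymbol\xi_b\|_*-\Delta_b(\mathbf x^*)\big)\le B-Y+8\sum_{b\text{ selected}}\|\boldsymbol\xi_b\|_*.$$
Take expectations, and use (12) with $\phi_b=r_b$ together with (15):
$$\mathbb E[\mathcal R_\alpha(T,j)]\le B-\mathbb EY+32RG_1\sqrt{(2\mathbb EJ+1)T}+DRG(3\mathbb EJ+1).\tag{16}$$

It remains to spend the reserve. Let $\kappa=\mathbb EY/(32B)$. Since
$$1+64\Lambda\kappa\le(1+64\Lambda C_1)(1+\kappa/C_1),$$
the second bound in (14) gives $\mathbb EJ\le C_2+\kappa$. Hence $\sqrt{2\mathbb EJ+1}\le\sqrt{2C_2+1}+\kappa$. Replacing $\mathbb EJ$ by $C_2$ in (16) therefore costs at most
$$\kappa\big(32RG_1\sqrt T+3DRG\big)\le32B\kappa=\mathbb EY.$$
This cancels the term $-\mathbb EY$ and proves the regret bound. ∎

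## Appendix B. Proofs in Section 5

The hard instances are built from *blocks* of consecutive rounds. For each block we draw a coordinate $l$ independently. Throughout the block, every node other than $j$ has the function $\mathbf x\mapsto Gx_l$. Node $j$ always has the zero function, and outside the blocks so does every node. Over $\mathcal K_k$, the network-average reward of one round lies in $[0,u]$, where
$$u=\Big(1-\frac1N\Big)\frac{RG}{\sqrt k}\ge\frac{RG}{2\sqrt k}.$$

**Lemma 4.** *Suppose a block has length $L$ and its coordinate is uniform on a set of $m$ coordinates. Then the expected network-average reward of node $j$'s actions in that block is at most*
$$uL\Big(\frac km+\Pr[\,j\text{ communicates during the block}\,]\Big).$$

*Proof.* The actions of $j$ depend only on the algorithm's random bits and on the messages $j$ has received, with their arrival times. Consider the actions that $j$ would play in the block if it received nothing during the block. They are independent of the block's coordinate. Each has coordinate sum at most $R\sqrt k$, so their expected total reward is at most $uLk/m$. If $j$ does not communicate, it plays these actions. Otherwise its reward is at most $uL$. ∎

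**Proof of Theorem 2.** Let
$$Q_0=\Big\lfloor\log_9\frac{RGT}{3\sqrt k\,B}\Big\rfloor,\qquad L_0=\Big\lceil\frac{16B}{\sqrt k\,RG}\Big\rceil\le\frac{17B}{\sqrt k\,RG}.$$
We may assume $Q_0\ge1$. The instance has stages $q=0,\dots,Q_0-1$. Stage $q$ consists of $k$ blocks of length $L_q=9^qL_0$, with coordinates uniform in $[n]$. The total length is at most $kL_09^{Q_0}/8\le T$.

Let $c_q$ be the expected number of rounds of stage $q$ in which $j$ communicates. Fix $q$ and replace all functions after stage $q$ by zero. This does not change $c_q$.

In the truncated instance, a comparator can put weight $R/\sqrt k$ on every coordinate drawn in stage $q$. So the optimum is at least $ukL_q$. The earlier stages have total length at most $kL_q/8$, and give node $j$ reward at most $ukL_q/8$. By Lemma 4 and $k/n\le1/8$, its expected reward in stage $q$ is at most $uL_q(k/8+c_q)$. Averaging the regret guarantee over the truncated instances gives
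$$B\ge uL_q\Big(\frac k2-\frac k8-\frac k8-c_q\Big).$$
Our choice of $L_0$ ensures $B\le ukL_q/8$, so $c_q\ge k/8$. Summing over the stages, the expected communication on the random instance is at least $kQ_0/8$. Some fixed instance attains at least this value. ∎

**Proof of Corollary 1.** For the lower bound, apply Theorem 2 with $B=\epsilon RGT$ and
$$k=\min\big\{\lfloor n/8\rfloor,\ \lfloor(27\epsilon)^{-2}\rfloor\big\}.$$
The argument of the logarithm is $1/(3\epsilon\sqrt k)\ge9$. If the second term attains the minimum, the bound is $\Omega(\epsilon^{-2})$. Otherwise it is
$$\Omega\Big(n\max\Big\{1,\log\frac1{3\epsilon\sqrt n}\Big\}\Big)=\Omega\Big(\frac{n\log(1/\epsilon)}{\log n}\Big).$$

For the upper bound, apply Theorem 1 with $B=\epsilon RGT/2$. Once $T$ is large, this gives the required regret with $O(n\log^2n\,\log(1/\epsilon))$ communications.

The bound $O(\epsilon^{-2})$ follows from blocking, as in Liao et al. (2023) and Lu et al. (2025). Split the horizon into $C$ nearly equal periods. In the first $2D$ rounds of a period, sum the boosted-gradient estimates of the previous period up a breadth-first tree, level by level, and send their network average back down. Each node communicates in at most four of these rounds. All nodes then take the same projected gradient step. For the rest of the period, they play the new point and estimate boosted gradients at it. By (2) and the standard analysis of online gradient ascent (Zinkevich, 2003), the regret is $O(RG_1T/\sqrt C+CDRG)$. So $C=O(\epsilon^{-2})$ suffices for large $T$. ∎

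**Proof of Proposition 1.** Here $k=1$, so $u\ge RG/2$.

(i) Cut the horizon after each scheduled round. One of the at most $C+1$ resulting intervals has length $L\ge T/(C+1)$. Make it the only block, with a coordinate uniform in $[n]$. The actions of $j$ in this block are independent of the coordinate, so their expected reward is at most $uL/8$. The optimum is $uL$. The expected $\frac12$-regret is thus at least $3uL/8\ge3RGT/(16(C+1))$.

(ii) Use $A=48C^2$ blocks of length $L=\lfloor T/A\rfloor\ge T/(2A)$, with coordinates uniform in $\{1,2\}$. A sum $X$ of $A$ independent random signs has $\mathbb EX^2=A$ and $\mathbb EX^4\le3A^2$. Hölder's inequality then gives $\mathbb E|X|\ge\sqrt{A/3}=4C$. So the expected optimum is at least $uL(A/2+2C)$. By Lemma 4, node $j$ earns at most $uL(A/2+C)$ in expectation. The expected $1$-regret is at least $uLC\ge RGT/(192C)$. ∎
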